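# Debiased Picard–Lagrange Sampling with Sublogarithmic Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling a smooth, strongly log-concave density with few gradient evaluations is a basic task of computational statistics. The Picard–Lagrange sampler of Mahajan, Zhang, Liang and Liu reaches Wasserstein accuracy $\varepsilon$ with $\widetilde O(d^{\frac{K-1}{2K-3}}\varepsilon^{-\frac{2}{2K-3}})$ evaluations. Recent samplers have much smaller dimension exponents, but their cost bounds grow at least linearly in $\log(1/\varepsilon)$. We use the Picard–Lagrange path as a control variate, estimate its error without bias, and absorb the estimate into Gaussian noise. Under the same assumptions, and already for $K=3$, the resulting sampler needs $\widetilde O(d^{1/3}\min\{d,\log(e/\varepsilon)\}^{1/6})$ gradient evaluations in expectation. We prove that no bound $d^a\log^b(1/\varepsilon)$ with $a+b<1/2$ is possible, so neither exponent can be lowered without raising the other. For targets $e^{-\beta U}$ with $1\le\beta\le d$, we show that the optimal cost at zero error is $\widetilde\Theta(d^{1/2}\beta^{1/K-1/2})$ for every $K\ge3$.

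## 1 Introduction

Many procedures in Bayesian statistics and computational physics require draws from a density

$$p^*(x)\propto e^{-U(x)},\qquad x\in\mathbb R^d,\tag{1}$$

whose potential $U$ is smooth and strongly convex. We consider algorithms that can evaluate $\nabla U$ and nothing else. In particular, values of $U$ are unavailable. The cost of an algorithm is its number of gradient queries, as a function of the dimension $d$ and the accuracy $\varepsilon$.

The usual approach discretizes a dynamics that preserves $p^*$. Smoother trajectories permit longer steps, which motivates the underdamped and third-order Langevin algorithms (Shen and Lee, 2019; Mou et al., 2021). Mahajan et al. (2025) treated Langevin dynamics of any order $K\ge3$ by Lagrange interpolation and Picard iteration. When the derivatives of $U$ of orders $2,\dots,K$ are bounded, they reach Wasserstein accuracy $\varepsilon$ with

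$$d^{\frac{K-1}{2K-3}}\,\varepsilon^{-\frac{2}{2K-3}}\,\operatorname{polylog}(d/\varepsilon)\tag{2}$$

queries. This bound is polynomial in $1/\varepsilon$, and its dimension exponent exceeds $1/2$.

Other methods, reviewed below, have since reduced the dimension dependence substantially. Their bounds still contain at least one factor $\log(1/\varepsilon)$, the time a geometrically ergodic chain needs to forget its starting point. This leads to the question studied here:

> *Can a sampler that uses only gradients have a cost that is sublogarithmic in $1/\varepsilon$ and, at the same time, has a dimension exponent below $1/2$?*

The answer is yes when queries are counted in expectation. We represent an exact sample as the endpoint of Hamiltonian Monte Carlo run from the infinite past, and approximate the recent part of the trajectory by a Picard–Lagrange path. We then construct bounded unbiased estimators of the endpoint error. A rejection step converts these estimators into a Gaussian vector centered at the unknown exact endpoint. Repeated conditioning removes the Gaussian noise.

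The exponents come from one balance. Let $\ell=\min\{d,\log(ed/\varepsilon)\}$. With $n$ steps per unit time, the interpolation defect is at most of order $B=\sqrt d/n$. We show that correcting it costs $\sqrt\ell\,(B+B^2)$ queries, up to logarithmic factors in $d$. The two costs agree at $n\asymp d^{1/3}\ell^{1/6}$.

The paper makes three contributions.

1. We give a sampler with expected cost $\widetilde O(d^{1/3}\ell^{1/6})$ under the assumptions of Mahajan et al. (2025).
2. We prove a lower bound $\Omega(\min\{d,\log(1/\varepsilon)\}^{1/2})$ on the expected cost, for every $K$. Hence the sum of our two exponents is optimal.
3. We extend both bounds to targets $e^{-\beta U}$. At zero error they match up to logarithmic factors, for all $K\ge3$ and $1\le\beta\le d$.

**Related works.** All bounds below are stated at fixed condition number. Among midpoint discretizations, Shen and Lee (2019) obtain $d^{1/3}\varepsilon^{-2/3}$ and Chen et al. (2026d) obtain $d^{1/4}\varepsilon^{-1/2}$, up to logarithms.

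The closest line of work is first-order rejection sampling. It gives expected costs $d^{1/2}$, $d^{1/3}$ and $d^{1/5}$, each multiplied by $\operatorname{polylog}(d/\varepsilon)$ (Chen et al., 2026a,b,c). The last of these, the Gaussian cloud sampler, uses $O((d+\log(d/\varepsilon))^{1/5}\log^{13/2}(d/\varepsilon))$ queries for total variation error $\varepsilon$.

OpenAI (2026) showed that $C_\nu d^\nu$ queries suffice at constant accuracy, for every $\nu>0$. Guo et al. (2026) extended this to $C_\nu(d+1/\varepsilon)^\nu$, and Zhou and Suzuki (2026b) proved that polylogarithmic dimension dependence is impossible. In fixed dimension, Ou and Wang (2026) give an exact gradient-only sampler, with constants depending on $d$.

Several of our tools are borrowed.

- Collocation for Hamiltonian Monte Carlo appears in Lee et al. (2018), its contraction in Mangoubi and Smith (2017), and backward iteration in Diaconis and Freedman (1999).
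- Correcting a deterministic ODE solver by random quadrature is classical; see Heinrich and Milla (2008).
- We use antithetic level differences (Giles and Szpruch, 2014) and randomized levels (Rhee and Glynn, 2015). Averaging over subsamples to obtain deterministic bounds follows Nacu and Peres (2005).
- Our rejection step rests on the Poisson estimator (Beskos et al., 2006; Chen et al., 2026a). Sampling a Gaussian around a trajectory that is never evaluated is the central idea of Chen et al. (2026c).
- The removal of noise by variance halving is taken from OpenAI (2026) and Guo et al. (2026).

The main new ingredient is a family of estimators whose combined cost stays quadratic in the defect $B$, even when $B$ is much larger than the scale on which $\nabla U$ is smooth.

**Organization.** Section 2 fixes the assumptions and notation. Section 3 describes the dynamics, and Section 4 gives its discretization and the algorithm. Section 5 states the results, Section 6 sets out the proof, and Section 7 discusses what remains open. Complete proofs are in the appendix.

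## 2 Preliminaries

For vectors, $\|\cdot\|$ is the Euclidean norm. For a multilinear map it is the supremum of the Euclidean norm over unit arguments.

### 2.1 Assumptions on U

We use the assumptions of Mahajan et al. (2025). Throughout, $d\ge2$ and $K\ge3$.

**Assumption 1 (Strong convexity and smoothness).** $mI\preceq\nabla^2U\preceq LI$, where $0<m\le L$.

**Assumption 2 (Higher-order smoothness).** $U\in C^K$, and $\|D^i\nabla U(x)\|\le L_i$ for all $x$ and $2\le i\le K-1$.

**Assumption 3 (Centered potential).** $U(0)=0$ and $\nabla U(0)=0$.

For $1\le\beta\le d$, let $p_\beta\propto e^{-\beta U}$. The target (1) is $p_1$.

### 2.2 Convergence Metrics and Notations

We write $W_2$ for the Wasserstein-2 distance and $\mathrm{TV}$ for the total variation distance. Only gradient queries are counted. Arithmetic and random draws from laws that do not involve $U$ are free.

A *constant* depends only on $K,m,L$ and the $L_i$, which the algorithm knows. The letters $c,C$ denote positive constants, and $a\lesssim b$ means $a\le Cb$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of $\log d$, **but no dependence on $\varepsilon$**. We set

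$$\ell=\min\{d,\log(ed/\varepsilon)\},\qquad\text{with }\ell=d\text{ when }\varepsilon=0.$$

## 3 Hamiltonian Dynamics

Put $s=\sqrt\beta$, $\alpha=\min\{m/L,1/2\}$ and $\Lambda=\max\{1,\max_iL_iL^{-(i+1)/2}\}$. Let $\mathcal V$ be the class of $C^K$ potentials $V$ satisfying

$$\alpha I\preceq\nabla^2V\preceq I,\qquad \|D^i\nabla V\|\le\Lambda s^{1-i}\quad(2\le i\le K-1),\qquad\|\nabla V(0)\|\le\sqrt d.\tag{3}$$

The rescaled potential $V_0(z)=\beta U(z/\sqrt{\beta L})$ belongs to $\mathcal V$. Fix $V\in\mathcal V$, and write $q_V\propto e^{-V}$ and $f(x)=x-\nabla V(x)$. The map $f$ is $(1-\alpha)$-Lipschitz.

One step of Hamiltonian Monte Carlo draws a velocity $\xi\sim\mathcal N(0,I)$ and follows $\ddot x=-x+f(x)$ for time $\omega=\pi/2$. Let $\Psi_\xi(x)$ be the final position. The Hamiltonian flow preserves $q_V\otimes\mathcal N(0,I)$, so this step preserves $q_V$.

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors. We rescale time so that the trajectory with velocity $\xi_j$ occupies the *block* $I_j=(-j-1,-j]$. For $t\in I_j$, put

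$$\theta_t=\omega(t+j+1),\qquad W(t)=\sin\theta_t\,\xi_j+\cos\theta_t\,\xi_{j+1},$$

$$\Gamma(t,u)=\begin{cases}\omega\sin(\theta_t-\theta_u),&u\in I_j,\ u<t,\\ \omega\cos\theta_t\cos\theta_u,&u\in I_{j+1},\\ 0,&\text{otherwise.}\end{cases}$$

For an integer $T\ge1$, let $X^T$ be the trajectory started from the position $\xi_T$ at time $-T$. Variation of constants on two consecutive blocks gives

$$X^T=W+\mathcal Kf(X^T)\quad\text{on }(-T,0],\qquad(\mathcal Kg)(t)=\int_{-T}^0\Gamma(t,u)g(u)\,du.\tag{4}$$

The kernel satisfies $0\le\Gamma\le\omega$ and $\int\Gamma(t,u)\,du\le1$. The function $\Gamma(t,\cdot)$ vanishes on $[t,0]$ and outside two blocks. On each block, $\Gamma$ is $\omega^2$-Lipschitz in either variable.

We measure the size of the velocities by

$$R=\sqrt d\,\Big\lceil\sup_{j\ge0}\frac{\|\xi_j\|}{(j+1)\sqrt d}\Big\rceil,\qquad M=RT.$$

Bounding the squared supremum by a sum gives $\mathbb ER^2\lesssim d$. The algorithm draws $R$ first, and then draws the $\xi_j$ from their conditional law as they are needed. This uses no queries. Below, $\|\cdot\|_\infty$ is the supremum norm on $(-T,0]$.

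**Lemma 1.** *We have $\|X^T\|_\infty\lesssim M$. The limit $X^*=\lim_{T\to\infty}X^T(0)$ exists and has law $q_V$. Moreover, $\|X^*-X^T(0)\|\le C_1Re^{-\alpha T/2}$ for a constant $C_1\ge1$.*

## 4 Discretization

**The Picard–Lagrange path.** A *cell of level $j$* is an interval $(a,a+2^{-j}]\subset(-T,0]$ with $a\in2^{-j}\mathbb Z$. Fix an order $k\in\{2,\dots,K\}$ and a step $h$ that is a negative power of two. Let $\mathcal I$ denote Lagrange interpolation at the $k-1$ Gauss–Legendre nodes of each cell of length $h$. Starting from $X^{[0]}=0$, iterate

$$X^{[\nu+1]}=W+\mathcal K\mathcal If(X^{[\nu]}).$$

With $\nu_*=\lceil2(k-1)\alpha^{-1}\log(1/h)\rceil$, define

$$P=\mathcal If(X^{[\nu_*]}),\qquad\widehat X=W+\mathcal KP,\qquad B=s\,(Mh/s)^{k-1}.\tag{5}$$

Computing $P$ takes $O(Th^{-1}\log(1/h))$ queries. After that, $P$ and $\widehat X$ can be evaluated at any time without further queries. Since $M\ge s$, we have $B\ge Mh^{k-1}$.

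**Lemma 2.** *There is a constant $h_0\in(0,1/2]$ such that, for all $T\ge1$ and $h\le h_0$,*

$$\|\widehat X-X^T\|_\infty\lesssim B,\qquad\|f(\widehat X)-P\|_\infty\lesssim\min\{B,M\},\qquad\|\widehat X\|_\infty+\|P\|_\infty\lesssim M.$$

**From estimators to Gaussians.** The algorithm accesses the error $X^*-\widehat X(0)$ only through estimators.

**Definition 1.** A *$(\rho,q)$-estimator* of a vector $v$ is a procedure that generates independent copies of a random vector $\Delta$ with $\mathbb E\Delta=v$ and $\|\Delta\|\le\rho$ almost surely, using at most $q$ expected queries per copy. We call $\rho$ its *range* and $q(\rho+\rho^2)$ its *price*.

**Lemma 3.** *Let $1\le\lambda\le\sqrt d$ and $0<\sigma\le1$. Given a $(\rho,q)$-estimator of $v$, one can generate a random vector $Y$ using $O(\lambda\sigma^{-2}q(\rho+\rho^2))$ expected queries, such that*

$$\mathrm{TV}\big(\operatorname{Law}(Y),\mathcal N(v,\sigma^2I)\big)\le\lceil100\rho^2/\sigma^2\rceil e^{-\lambda^2},\qquad\mathbb E\|Y\|\lesssim\sqrt d\,(1+\rho).$$

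*If $\lambda=\sqrt d$, the law of $Y$ is exactly $\mathcal N(v,\sigma^2I)$.*

Given a resolution $n\in[1,2\sqrt d]$, let $T$ be the least positive integer power of two, and $h$ the largest power of two, such that

$$C_1Re^{-\alpha T/2}\le R^{-4},\qquad h\le\min\{h_0,\sqrt d/(nM)\}.\tag{6}$$

---

**Algorithm 1: Debiased Picard–Lagrange sampler**

*Input:* order $k$, resolution $n$, parameter $\lambda\in[1,\sqrt d]$, accuracy $\varepsilon$.

Set $V\leftarrow V_0$. Repeat Steps 1–3 a total of $\lceil\log_2(2d)\rceil$ times, with fresh randomness each time.

1. Draw the velocities, choose $T$ and $h$ by (6), and compute $P$ and $\widehat X$.
2. Split $X^*-\widehat X(0)$ into the $J$ vectors of Section 6.2. Apply Lemma 3 independently to each, with $\sigma^2=1/J$. Let $Y$ be $\widehat X(0)$ plus the sum of the outputs.
3. Put $\widetilde V(x)=V(x)+\frac12\|x-Y\|^2$. Run gradient descent on $\widetilde V$ from $0$ with step $1/2$, until it reaches a point $x_0$ with $\|\nabla\widetilde V(x_0)\|\le\sqrt d$. Replace $V$ by $z\mapsto\widetilde V(x_0+z/\sqrt2)$.

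Draw an exact sample from the final $q_V$ by the rejection method of Appendix C.2. Undo the changes of variable of Step 3 to obtain $Z$. If $\lambda<\sqrt d$, project $Z$ onto the centered ball of radius $4d/(\alpha\sqrt L\,\varepsilon)$.

*Return* $Z/\sqrt{\beta L}$.

---

## 5 Main Results

Let $\widehat p$ denote the law of the output.

**Theorem 1.** *Let Assumptions 1–3 hold with $K\ge3$, and let $\varepsilon\in[0,1)$. With $\beta=1$, $k=2$ and suitable $n,\lambda$, Algorithm 1 satisfies $W_2(\widehat p,p^*)\le\varepsilon$. Its expected number of gradient queries is at most*

$$C\,d^{1/3}\min\{d,\log(ed/\varepsilon)\}^{1/6}\log^6d.$$

This is a special case of the next statement.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $1\le\beta\le d$, $2\le k\le K$ and $\varepsilon\in[0,1)$. Put $A=\beta(d/\beta)^{k-1}$. Run Algorithm 1 with*

$$n=(A\ell)^{\frac1{2k}}+(A^2\ell)^{\frac1{4k-2}},\qquad\lambda^2=\min\{d,C_0\log(ed/\varepsilon)\},$$

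*where $C_0$ is a sufficiently large constant. Then $\sqrt\beta\,W_2(\widehat p,p_\beta)\le\varepsilon$, and the expected number of gradient queries is at most $Cn\log^6d$.*

**Theorem 3.** *Fix $K\ge3$, $0<m<L$ and positive $L_2,\dots,L_{K-1}$. There are constants $c,\varepsilon_0>0$ with the following property. Let $1\le\beta\le d$ and $0\le\varepsilon\le\varepsilon_0$. Suppose that a randomized adaptive algorithm with a gradient oracle achieves $\sqrt\beta\,W_2(\widehat p,p_\beta)\le\varepsilon$ for every $U$ satisfying Assumptions 1–3. Then its expected number of queries on $U(x)=\frac{m+L}4\|x\|^2$ is at least*

$$c\,\Big\lfloor\tfrac1{10}\,\beta^{\frac1K-\frac12}\sqrt{\min\{d,\log(1/\varepsilon)\}}\Big\rfloor.$$

**Corollary 1.** *For the class of potentials in Theorem 3, the following hold.*

*(a) If an expected cost $\widetilde O(d^a\log^b(e/\varepsilon))$ is achievable for $\beta=1$ and all $d,\varepsilon$, then $a+b\ge1/2$.*

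*(b) For large $d$ and all $1\le\beta\le d$, the optimal expected cost of sampling exactly from $p_\beta$ is $\widetilde\Theta(d^{1/2}\beta^{1/K-1/2})$.*

**Remark 5.1.** Theorem 1 improves both exponents of (2), for every $K$. Up to powers of $\log d$, it improves on the Gaussian cloud bound once $\log(1/\varepsilon)\gg d^{2/95}$. Once $\log(1/\varepsilon)\gg d^{2/5}$, it improves on any bound that is at least linear in $\log(1/\varepsilon)$, even a dimension-free one. When $\log(1/\varepsilon)\le d^{1-\delta}$ for fixed $\delta>0$, it is also polynomially smaller than the cost of any exact gradient-only sampler, by Theorem 3. For $\varepsilon\ge d^{-O(1)}$, the subpolynomial sampler of Guo et al. (2026) remains asymptotically faster.

**Remark 5.2.** The count in (2) is deterministic. Ours is an expectation, as in Chen et al. (2026c). A sublogarithmic bound requires this change: with a fixed budget, even Gaussian targets need $\Omega(\min\{d,\log(1/\varepsilon)\})$ queries for total variation error $\varepsilon$ (Zhou and Suzuki, 2026a).

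**Remark 5.3.** Mahajan et al. (2025) ask for a scheme whose dimension dependence improves with $K$. Corollary 1(b) settles this for bounds that are uniform in $\varepsilon$. At $\beta=1$, no order of smoothness lowers the exponent $1/2$. At $\beta=d$, the scaling of a posterior with as many observations as parameters, the optimal cost is $\widetilde\Theta(d^{1/K})$.

## 6 Proofs

This section reduces Theorem 2 to the construction of three estimators. Section 6.1 introduces an equation that corrects the Picard–Lagrange path. Section 6.2 splits the error into three parts, and Section 6.3 prices each part. Except in Proposition 5, expectations in this section are conditional on the velocities.

### 6.1 Settings

Call a measure $\mu$ on $(-T,0]$ *$j$-balanced* if it gives mass $2^{-j}$ to every cell of level $j$. The Lipschitz bound on $\Gamma$ then gives $\int\Gamma(t,u)\,\mu(du)\le1+5\cdot2^{-j}$.

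Let $j_0$ be the least integer with $5\cdot2^{-j_0}\le\alpha/2$, and call $\mu$ *admissible* if it is $j_0$-balanced. For admissible $\mu$,

$$\int\Gamma(t,u)\,\mu(du)\le2,\qquad(1-\alpha)\int\Gamma(t,u)\,\mu(du)\le1-\frac\alpha2.\tag{7}$$

By the contraction principle, there is a unique bounded solution $x_\mu$ of

$$x_\mu(t)=\widehat X(t)+\int\Gamma(t,u)\,G_\mu(u)\,\mu(du),\qquad G_\mu=f(x_\mu)-P.\tag{8}$$

For Lebesgue measure, the solution is $X^T$. If $\mu$ consists of $N$ atoms, (8) can be solved forward in time with $N$ queries, because $\Gamma(t,u)=0$ for $u\ge t$.

Put $B_j=\min\{B,\,2^{-j}M/h\}$.

**Lemma 4.** *Let $\mu,\mu'$ be admissible, and let $j\ge j_0$.*

*(a) $\|x_\mu-\widehat X\|_\infty+\|G_\mu\|_\infty\lesssim\min\{B,M\}$.*

*(b) If $a,b$ lie in one cell of level $j$, then $\|\Gamma(t,a)G_\mu(a)-\Gamma(t,b)G_\mu(b)\|\lesssim B_j$ for all $t$.*

*(c) With $v(t)=\int\Gamma(t,u)G_\mu(u)\,(\mu'-\mu)(du)$,*

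$$\|x_{\mu'}-x_\mu\|_\infty\le\frac2\alpha\|v\|_\infty,\qquad\|x_{\mu'}-x_\mu-v\|_\infty\le\frac{2\omega}\alpha\int\|v\|\,d\mu'.$$

*(d) If $\mu$ is $j$-balanced, then $\|x_\mu-X^T\|_\infty\lesssim B_j$.*

We also need a rule for adding estimators. Suppose that $v_i$ has a $(\rho_i,q_i)$-estimator $\Delta_i$, and that $\rho=\sum_i\rho_i<\infty$. Choose $i$ with probability $\rho_i/\rho$ and return $\rho\Delta_i/\rho_i$. This estimates $\sum_iv_i$ with

$$\text{range }\rho\qquad\text{and price }(1+\rho)\sum_i\rho_iq_i.\tag{9}$$

### 6.2 Error Decomposition

Let $\mu_j$ be the random measure with one atom of mass $2^{-j}$ placed uniformly and independently in each cell of level $j$. Put $\bar x_j=\mathbb E\,x_{\mu_j}(0)$. By Lemma 4(d), $\bar x_j\to X^T(0)$.

Let $j_1$ be the least $j\ge j_0$ with $2^j\ge B^2$. Then

$$X^*-\widehat X(0)=\underbrace{\bar x_{j_1}-\widehat X(0)}_{\text{(I) coarse levels}}+\underbrace{X^T(0)-\bar x_{j_1}}_{\text{(II) fine levels}}+\underbrace{X^*-X^T(0)}_{\text{(III) remote past}}.\tag{10}$$

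We split (I) further into $\bar x_{j_0}-\widehat X(0)$ and the differences $\bar x_{j+1}-\bar x_j$ for $j_0\le j<j_1$. Together with (II) and (III), these are the $J=j_1-j_0+3$ vectors used in Algorithm 1.

**Proposition 5 (One stage).** *Let $V\in\mathcal V$, $1\le n\le2\sqrt d$ and $b=A^{1/2}n^{1-k}$. Steps 1–2 of Algorithm 1 use*

$$O\big((n+\lambda(b+b^2))\log^5d\big)$$

*expected queries. Their output satisfies $\mathbb E\|Y\|\le d^C$ and*

$$\mathrm{TV}\big(\operatorname{Law}(Y),\,q_V*\mathcal N(0,I)\big)\le d^Ce^{-\lambda^2}.$$

*This distance is zero if $\lambda=\sqrt d$.*

### 6.3 Bounds for the Three Error Components

**Coarse levels.** Discarding a random half of the atoms changes the solution by about $B2^{-j/2}$ on average, but possibly by $B$. An upper bound on this change can be computed before making any further query. Sampling the discarded half in proportion to that bound turns the average estimate into an almost sure one.

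**Proposition 6.** *Each of the vectors making up (I) has an estimator of range $O(TB)$ and price $O(T^3(B+B^2))$.*

**Fine levels.** Here we refine a single random cell and use an antithetic difference. The first-order term cancels, and the bound on the third derivative of $V$ controls the remainder.

**Proposition 7.** *The vector (II) has an estimator of range $O(T)$ and price $O(T^3(B+B^2)\log(1/h))$.*

**Remote past.** This term is so small that we can afford to recompute the whole trajectory on the rare occasions when it is sampled.

**Proposition 8.** *The vector (III) has an estimator of range $O(1)$ and price $O(T^3/R)$.*

## 7 Discussion

Debiasing the Picard–Lagrange path reduces the expected gradient complexity to $\widetilde O(d^{1/3}\ell^{1/6})$. The sum of these exponents is optimal, and at zero error the method is optimal up to logarithms for every order of smoothness and every $\beta\in[1,d]$.

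For $\beta=1$ and $\ell\ll d$, our upper and lower bounds differ by a factor of about $(d/\ell)^{1/3}$. We do not know whether a bound $d^a\ell^{1/2-a}$ is possible with $a<1/3$. We have also made no attempt to optimize the dependence on the condition number or the powers of $\log d$.

## Organization of the Appendix

Appendices A and B prove Lemmas 1 and 2. Appendix C derives Proposition 5 and the main results. Appendix D proves Lemma 4 and Propositions 6–8. Appendix E proves Lemma 3.

## A Continuous Time Convergence

*Proof of Lemma 1.* We have $\|W\|_\infty\le3M$ and $\|f(x)\|\le\sqrt d+(1-\alpha)\|x\|$. Equation (4) therefore gives $\|X^T\|_\infty\le4M/\alpha$.

Consider two Hamiltonian trajectories with the same initial velocity, and let $D(\theta)$ be their distance at time $\theta\in[0,\omega]$. Variation of constants gives

$$D(\theta)\le\cos\theta\,D(0)+(1-\alpha)(1-\cos\theta)\max_{[0,\omega]}D.$$

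Evaluating this at a maximizer shows that $\max D\le D(0)$. Evaluating it at $\theta=\omega$ then shows that $\Psi_\xi$ is $(1-\alpha)$-Lipschitz.

Since $X^T(0)=\Psi_{\xi_0}\circ\dots\circ\Psi_{\xi_{T-1}}(\xi_T)$, we obtain

$$\|X^{T+1}(0)-X^T(0)\|\le(1-\alpha)^T\|X^{T+1}(-T)-\xi_T\|\lesssim RTe^{-\alpha T}.$$

Summing over $T$ proves convergence at the stated rate.

Finally, replace the starting position $\xi_T$ by an independent $Z\sim q_V$. The resulting endpoint has law $q_V$ for every $T$. Its distance from $X^T(0)$ is at most $(1-\alpha)^T\|Z-\xi_T\|$, which tends to zero. Hence $X^*\sim q_V$. ∎

## B Interpolation Error

*Proof of Lemma 2.*

**Time derivatives.** Write $X=X^T$, $g=f(X)$ and $\zeta=M/s\ge1$. Inside each block, $X''=\omega^2(g-X)$. By Lemma 1 and (4), the functions $X$, $X'$ and $g$ are $O(M)$. We claim that, inside each block,

$$\|X^{(r)}\|+\|g^{(r)}\|\lesssim M\zeta^{r-1},\qquad1\le r\le K-1.$$

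Argue by induction on $r$. For $r\ge2$, the bound on $X^{(r)}=\omega^2(g^{(r-2)}-X^{(r-2)})$ follows from the earlier bounds. By Faà di Bruno's formula, $g^{(r)}$ is a sum of boundedly many terms $D^if(X)[X^{(r_1)},\dots,X^{(r_i)}]$ with $r_1+\dots+r_i=r$ and all $r_l\ge1$. By (3), each term is

$$O(s^{1-i}M^i\zeta^{r-i})=O(M\zeta^{r-1}).$$

This proves the claim.

The operator $\mathcal I$ has bounded supremum norm and reproduces polynomials of degree $k-2$ on each cell. Taylor's theorem now gives

$$\|\mathcal Ig-g\|_\infty\lesssim h^{k-1}M\zeta^{k-2}=B.\tag{11}$$

**Picard convergence.** Gauss–Legendre weights are positive. Hence $\|\int_Q\mathcal I\phi\|\le h\|\phi\|_\infty$ for every cell $Q$ of length $h$ and every bounded $\phi$. Replace $\Gamma(t,\cdot)$ on each cell by its average, which is nonnegative. This changes the kernel by $O(h)$ on at most two blocks, so

$$\|\mathcal K\mathcal I\phi\|_\infty\le(1+Ch)\|\phi\|_\infty.$$

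Choose $h_0\le1/2$ with $(1+Ch_0)(1-\alpha)\le1-\alpha/2$. Then

$$\|X^{[\nu+1]}\|_\infty\le CM+(1-\tfrac\alpha2)\|X^{[\nu]}\|_\infty,$$

$$\|X^{[\nu+1]}-X\|_\infty\le(1-\tfrac\alpha2)\|X^{[\nu]}-X\|_\infty+\|\mathcal Ig-g\|_\infty.$$

The first inequality bounds every iterate by $O(M)$. The same bound follows for $P$, $\widehat X=X^{[\nu_*+1]}$ and $f(\widehat X)$.

Since $(1-\alpha/2)^{\nu_*}M\le h^{k-1}M\le B$, the second inequality and (11) show that $X^{[\nu_*]}$ and $\widehat X$ are both within $O(B)$ of $X$. Finally,

$$f(\widehat X)-P=\big(f(\widehat X)-g\big)+(g-\mathcal Ig)+\mathcal I\big(g-f(X^{[\nu_*]})\big),$$

and each term is $O(B)$. ∎

## C Proof of Main Results

### C.1 Proof of Proposition 5

Condition on the velocities. By (5) and (6),

$$T\asymp\log R,\qquad h^{-1}\lesssim nRT/\sqrt d,\qquad B\le s\Big(\frac{\sqrt d}{sn}\Big)^{k-1}=b\le d^K.$$

It follows that $\log(1/h)\lesssim\log R$ and $J\lesssim\log R$. Step 1 therefore costs $O(n(R/\sqrt d)\log^3R)$ queries.

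By Propositions 6–8, the prices of the $J$ estimators sum to

$$O\big((b+b^2)\log^4R+R^{-1}\log^3R\big).$$

Lemma 3 with $\sigma^2=1/J$ multiplies this by $O(\lambda J)$. As $\lambda\le R$, Step 2 costs $O((\lambda(b+b^2)+1)\log^5R)$ expected queries.

If the $J$ outputs were exactly Gaussian, (10) would give $Y\sim\mathcal N(X^*,I)$ conditionally on the velocities. This is the case when $\lambda=\sqrt d$. In general, all ranges are $O(T(1+b))$, so the conditional total variation error is $O(J^2T^2(1+b)^2e^{-\lambda^2})$. The conditional mean of $\|Y\|$ is $O(M+J\sqrt d\,T(1+b))$.

Now average over the velocities. We have $X^*\sim q_V$, and $\mathbb ER^2\lesssim d$ implies $\mathbb E[(R/\sqrt d)\log^5R]\lesssim\log^5d$. All the assertions follow. ∎

### C.2 Proof of Theorems 1 and 2

**The stages.** In Step 3 we have $I\preceq\nabla^2\widetilde V\preceq2I$, so each gradient step at least halves $\|\nabla\widetilde V\|$. Since $\|\nabla\widetilde V(0)\|\le\sqrt d+\|Y\|$ and $\mathbb E\|Y\|\le d^C$, Step 3 costs $O(\log d)$ expected queries.

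The new potential has Hessian $(\nabla^2V+I)/2$. Its higher derivative bounds decrease, and its gradient at $0$ has norm at most $\sqrt d$. It therefore lies in $\mathcal V$, whatever the value of $Y$. After $i$ stages,

$$(1-2^{-i})I\preceq\nabla^2V\preceq I.$$

Suppose that $X\sim q_V$ and $Y=X+G$, with $G$ an independent standard Gaussian vector. The conditional density of $X$ given $Y$ is proportional to $e^{-\widetilde V}$. Thus, if every $Y$ and the final draw have their ideal laws, the vector $Z$ before projection has law $q_{V_0}$.

**The final draw.** Put $\eta=1/(2d)$. The final potential satisfies $(1-\eta)I\preceq\nabla^2V\preceq I$. With $g_0=\nabla V(0)$, write

$$V(z)=V(0)+\langle g_0,z\rangle+\frac{1-\eta}2\|z\|^2+\int_0^1r_z(t)\,dt,$$

where

$$r_z(t)=\langle\nabla V(tz)-g_0-(1-\eta)tz,\;z\rangle\in[0,\eta\|z\|^2].$$

Propose $z\sim\mathcal N(-g_0/(1-\eta),\,I/(1-\eta))$. Draw a Poisson number, of mean $\eta\|z\|^2$, of independent uniform times $t_i\in[0,1]$. Accept with probability

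$$\prod_i\Big(1-\frac{r_z(t_i)}{\eta\|z\|^2}\Big).$$

Given $z$, the mean of this product is $\exp(-\int_0^1r_z)$, so an accepted proposal has law $q_V$. Since $\|g_0\|\le\sqrt d$, we have $\mathbb E[\eta\|z\|^2]\le3$. A trial therefore costs at most $3$ expected queries, and by Jensen's inequality it succeeds with probability at least $e^{-3}$.

**Accuracy.** If $\lambda=\sqrt d$, every stage is exact and $\widehat p=p_\beta$.

Otherwise, couple the stages one at a time with their ideal versions. By Proposition 5, the law of $Z$ before projection is within $\delta=d^Ce^{-\lambda^2}$ of $q_{V_0}$ in total variation.

Under $q_{V_0}$, integration by parts gives

$$\mathbb E\langle X,\nabla V_0(X)\rangle=d,\qquad\mathbb E\big[\|X\|^2\langle X,\nabla V_0(X)\rangle\big]=(d+2)\mathbb E\|X\|^2.$$

Since $\langle x,\nabla V_0(x)\rangle\ge\alpha\|x\|^2$, we get $\mathbb E\|X\|^4\le4d^2/\alpha^2$.

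Let $r=4d/(\alpha\sqrt L\varepsilon)$ be the projection radius. Projection moves $q_{V_0}$ by at most $(\mathbb E\|X\|^4)^{1/2}/r\le\sqrt L\varepsilon/2$ in $W_2$. The two projected laws are within $2r\sqrt\delta$ of each other in $W_2$. For $C_0$ large, this is also at most $\sqrt L\varepsilon/2$. Dividing by $\sqrt{\beta L}$ gives $\sqrt\beta\,W_2(\widehat p,p_\beta)\le\varepsilon$.

**Cost.** Since $1\le A\le d^{k-1}$ and $1\le\ell\le d$, we have $1\le n\le2\sqrt d$. The definition of $n$ gives $n^k\ge\sqrt{A\ell}$ and $n^{2k-1}\ge A\sqrt\ell$. Equivalently, $\sqrt\ell\,b\le n$ and $\sqrt\ell\,b^2\le n$.

As $\lambda\lesssim\sqrt\ell$, each of the $O(\log d)$ stages costs $O(n\log^5d)$ expected queries. This proves Theorem 2.

For $\beta=1$ and $k=2$ we have $A=d$. Since $\ell\le d$,

$$n=(d\ell)^{1/4}+d^{1/3}\ell^{1/6}\le2d^{1/3}\ell^{1/6}.$$

This proves Theorem 1. ∎

### C.3 Proof of Theorem 3

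A smooth step in the potential changes the gradient only inside a slab, but changes the density on the whole half-space behind it. We show that an accurate algorithm must query many such slabs.

**The potentials.** Put $\gamma=(m+L)/2$ and work in the coordinates $z=\sqrt{\gamma\beta}\,x$. The quadratic potential then has target $q_0=\mathcal N(0,I)$, and the accuracy requirement becomes $W_2\le\varepsilon':=\sqrt\gamma\,\varepsilon$. Define

$$\tau=\beta^{\frac12-\frac1K},\qquad N=\Big\lfloor\frac{\sqrt{\min\{d,\log(1/\varepsilon)\}}}{10\tau}\Big\rfloor,\qquad t=N\tau.$$

We may assume $N\ge1$. Then $t\ge1$ and $d\ge100t^2$.

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a unit vector $u$ and $0\le j<N$, define $U_{u,j}$ by

$$\beta U_{u,j}(x)=\tfrac12\|z\|^2+a\,\psi\big(\langle u,z\rangle/\tau-j\big).$$

For $2\le r\le K$, the second term contributes to $D^rU_{u,j}$ a tensor of norm at most

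$$Ca\,\beta^{r/2-1}\tau^{-r}=Ca\,\beta^{r/K-1}\le Ca.$$

For a sufficiently small constant $a>0$, every $U_{u,j}$ therefore satisfies Assumptions 1–3. Its gradient equals that of the quadratic potential outside the slab

$$S_{u,j}=\{z:\ j\tau<\langle u,z\rangle<(j+1)\tau\}.$$

Let $q_{u,j}$ be the corresponding target. Its normalizing constant relative to $q_0$ is at least $(1+e^{-a})/2$. With $\vartheta=\tanh(a/2)$, this gives

$$\frac{dq_{u,j}}{dq_0}\le\frac{2e^{-a}}{1+e^{-a}}=1-\vartheta\qquad\text{on }\{\langle u,z\rangle\ge t\}.\tag{12}$$

**The test functions.** Let $\bar z$ be the projection of $z$ onto the centered ball of radius $\sqrt d/2$, and put $F_u(z)=(\langle u,\bar z\rangle-t)_+$. This function is $1$-Lipschitz and vanishes unless $\langle u,z\rangle\ge t$.

For $u$ uniform on the sphere, set $\Phi=\mathbb E_u(\sqrt d\,u_1/2-t)_+$. By rotational invariance,

$$\mathbb E_uF_u(z)\le\Phi\quad\text{for all }z,\qquad\int F_u\,dq_0\ge\Phi/2\quad\text{for all }u.\tag{13}$$

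The second inequality uses $q_0(\|z\|\ge\sqrt d/2)\ge1/2$, which follows from Chebyshev's inequality.

To bound $\Phi$ from below, write $u=G/\|G\|$ with $G$ standard Gaussian. Since $64t^2\le2d$, the conditions $G_1\ge8t$ and $\sum_{i\ge2}G_i^2\le2d$ imply $\sqrt d\,u_1\ge4t$. Hence

$$\Phi\ge\tfrac12\,\mathbb P(G_1\ge8t)\ge e^{-43t^2}\ge\varepsilon^{0.43}.$$

For a sufficiently small constant $\varepsilon_0$, it follows that $2\varepsilon'\le\vartheta\Phi/4$.

**Counting queries.** Let $Z$ be the output, and let $H_{u,j}$ be the event that some query lies in $S_{u,j}$. Write $\mathbb E_0$ and $\mathbb E_{u,j}$ for expectations on the quadratic and perturbed potentials. With the same random seed, the two runs coincide until a query enters the slab. By the accuracy guarantee and (12),

$$\mathbb E_0\big[F_u(Z)\mathbf 1_{H_{u,j}^c}\big]=\mathbb E_{u,j}\big[F_u(Z)\mathbf 1_{H_{u,j}^c}\big]\le(1-\vartheta)\int F_u\,dq_0+\varepsilon'.$$

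Also $\mathbb E_0F_u(Z)\ge\int F_u\,dq_0-\varepsilon'$. Subtracting and using (13), we obtain

$$\mathbb E_0\big[F_u(Z)\mathbf 1_{H_{u,j}}\big]\ge\vartheta\Phi/4.$$

For fixed $u$ the slabs are disjoint, so the number of queries $Q$ is at least $\sum_j\mathbf 1_{H_{u,j}}$. Thus $\mathbb E_0[F_u(Z)Q]\ge N\vartheta\Phi/4$ for every $u$.

The run on the quadratic potential does not depend on $u$. Averaging over $u$ and using (13) gives $\Phi\,\mathbb E_0Q\ge N\vartheta\Phi/4$. Hence $\mathbb E_0Q\ge\vartheta N/4$. ∎

### C.4 Proof of Corollary 1

For (a), take $\beta=1$ and $\varepsilon=e^{-d}$ in Theorem 3.

For (b), take $\varepsilon=0$ and $k=K$ in Theorem 2. Then

$$n=\sqrt d\,\Big(\beta^{-\frac{K-2}{2K}}+\beta^{-\frac{K-2}{2K-1}}\Big)\le2\sqrt d\,\beta^{\frac1K-\frac12}.$$

Theorem 3 gives the matching lower bound. The floor does not affect its order, because $\sqrt d\,\beta^{1/K-1/2}\ge d^{1/K}$. ∎

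## D Construction of the Estimators

Throughout this appendix the velocities are fixed.

### D.1 Proof of Lemma 4

(a) Write $G_\mu=(f(x_\mu)-f(\widehat X))+(f(\widehat X)-P)$. By (7) and (8),

$$\|x_\mu-\widehat X\|_\infty\le(1-\tfrac\alpha2)\|x_\mu-\widehat X\|_\infty+2\|f(\widehat X)-P\|_\infty.$$

Both bounds now follow from Lemma 2.

(b) Part (a) gives the bound $O(\min\{B,M\})$, which suffices when $2^{-j}>h$. Suppose that $2^{-j}\le h$. On each block, $W$ is $O(M)$-Lipschitz. So are $\mathcal KP$ and the integral in (8), because $\Gamma$ is Lipschitz in $t$ and $\|P\|_\infty+\|G_\mu\|_\infty\lesssim M$. Hence $f(x_\mu)$ is $O(M)$-Lipschitz on each block.

On a cell of length $h$, $P$ is a polynomial of bounded degree and norm $O(M)$, so it is $O(M/h)$-Lipschitz. It follows that $u\mapsto\Gamma(t,u)G_\mu(u)$ is $O(M/h)$-Lipschitz on such a cell. This gives the remaining bound $O(2^{-j}M/h)$.

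(c) Subtracting the two equations (8) gives

$$x_{\mu'}(t)-x_\mu(t)=v(t)+\int\Gamma(t,u)\big[f(x_{\mu'}(u))-f(x_\mu(u))\big]\mu'(du).\tag{14}$$

The first bound follows from (7). For $z=x_{\mu'}-x_\mu-v$, the same identity gives

$$\|z\|_\infty\le(1-\tfrac\alpha2)\|z\|_\infty+\omega\int\|v\|\,d\mu',$$

which is the second bound.

(d) Apply (c) to Lebesgue measure and $\mu$. By (b), each cell of level $j$ contributes $O(2^{-j}B_j)$ to $v(t)$. At most $2^{j+1}$ cells contribute. ∎

### D.2 Proof of Proposition 6

For $\bar x_{j_0}-\widehat X(0)$, use $x_{\mu_{j_0}}(0)-\widehat X(0)$. By Lemma 4(a), this has range $O(B)$, and it costs $O(T)$ queries.

Now let $j_0\le j<j_1$. Put $w=2^{-j}$ and $N=T/w$, which is a power of two. Draw $\mu\sim\mu_{j+1}$ and solve (8), using $2N$ queries. The $i$-th cell of level $j$ contains two atoms $a_i,b_i$, each of mass $w/2$.

For $e\in\{\pm1\}^N$, let

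$$\mu^e=\mu+\frac w2\sum_{i=1}^Ne_i(\delta_{a_i}-\delta_{b_i}).$$

This measure keeps one of the two atoms in each cell and doubles its mass. If $e$ is uniform and independent of $\mu$, then $\mu^e$ has the law of $\mu_j$.

Define

$$v_i(t)=\frac w2\big[\Gamma(t,a_i)G_\mu(a_i)-\Gamma(t,b_i)G_\mu(b_i)\big],\qquad v^e=\sum_ie_iv_i.$$

For each $t$, at most $2/w$ of the $v_i(t)$ are nonzero, and each has norm $O(wB)$. Thus

$$\sum_i\|v_i(t)\|^2\lesssim wB^2.\tag{15}$$

Since $\mu^e\le2\mu$, Lemma 4(c) gives

$$\|x_{\mu^e}(0)-x_\mu(0)\|\le H(e):=\|v^e(0)\|+\frac{4\omega}\alpha\int\|v^e\|\,d\mu.\tag{16}$$

For every $e$, the number $H(e)$ is computable without further queries.

Let $\chi^1,\dots,\chi^N$ be the rows of an $N\times N$ Hadamard matrix. Draw an independent uniform sign vector $e^0$, and let $e^r$ be the coordinatewise product of $e^0$ and $\chi^r$. Each $e^r$ is uniform. Orthogonality of the columns gives the deterministic identity

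$$\frac1N\sum_{r=1}^N\|v^{e^r}(t)\|^2=\sum_i\|v_i(t)\|^2.$$

By (15), the Cauchy–Schwarz inequality and $\mu((-T,0])=T$,

$$\frac1N\sum_{r=1}^NH(e^r)\le\rho:=CTB\sqrt w.$$

Choose the index $r$ with probability $H(e^r)/(N\rho)$, solve (8) for $\mu^{e^r}$, and return

$$\Delta=\frac{\rho}{H(e^r)}\big(x_\mu(0)-x_{\mu^{e^r}}(0)\big).$$

With the remaining probability, return $0$.

By (16), $\|\Delta\|\le\rho$, and indices with $H(e^r)=0$ have zero difference. Therefore

$$\mathbb E\Delta=\frac1N\sum_{r=1}^N\mathbb E\big[x_\mu(0)-x_{\mu^{e^r}}(0)\big]=\bar x_{j+1}-\bar x_j.$$

One copy costs at most $3N$ queries. Since $j<j_1$, we have $B\sqrt w>1$, so $\rho\lesssim\rho^2$. The price is thus $O(N\rho^2)=O(T^3B^2)$. ∎

### D.3 Proof of Proposition 7

Fix $j\ge j_1$, and put $w=2^{-j}$ and $N=T/w$. For $0\le i\le N$, let $\nu_i$ be the random measure constructed as $\mu_{j+1}$ on the first $i$ cells of level $j$, and as $\mu_j$ on the others.

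Choose $i$ uniformly from $\{1,\dots,N\}$ and draw $\mu\sim\nu_i$. Let $a,b$ be its two atoms in cell $i$, and put $\mu^\pm=\mu\pm\frac w2(\delta_a-\delta_b)$. Write $x=x_\mu$ and $x_\pm=x_{\mu^\pm}$. Return

$$\Delta_j=N\Big(x(0)-\frac{x_+(0)+x_-(0)}2\Big).$$

This costs $q_j\le6N$ queries. Given $i$, a uniform choice between $\mu^+$ and $\mu^-$ has the law of $\nu_{i-1}$. The sum over $i$ therefore telescopes, and $\mathbb E\Delta_j=\bar x_{j+1}-\bar x_j$.

To bound the range, let

$$v(t)=\frac w2\big[\Gamma(t,a)G_\mu(a)-\Gamma(t,b)G_\mu(b)\big].$$

By Lemma 4(b,c), $\|v\|_\infty\lesssim wB_j$ and $\|x_\pm-x\|_\infty\lesssim wB_j$.

Put $z=x_++x_--2x$. Add the identities (14) for $\mu^+$ and $\mu^-$. The terms $\pm v$ cancel, leaving

$$z(t)=\int\Gamma(t,\cdot)\big[f(x_+)+f(x_-)-2f(x)\big]d\mu+\frac w2\int\Gamma(t,\cdot)\big[f(x_+)-f(x_-)\big]d(\delta_a-\delta_b).$$

The second term is $O(w^2B_j)$. For the first, Taylor's theorem and $\|D^2f\|\le\Lambda$ give, pointwise,

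$$\|f(x_+)+f(x_-)-2f(x)\|\le(1-\alpha)\|z\|+\frac\Lambda2\big(\|x_+-x\|^2+\|x_--x\|^2\big).$$

By (7), $\|z\|_\infty\lesssim w^2(B_j+B_j^2)$. Hence $\Delta_j$ has range

$$\rho_j=CT2^{-j}(B_j+B_j^2).$$

The vector (II) equals $\sum_{j\ge j_1}(\bar x_{j+1}-\bar x_j)$. Since $2^{j_1}\ge\max\{1,B^2\}$, we have $\sum_{j\ge j_1}\rho_j\lesssim T$.

Also $M/(hB)\le h^{-k}$. Thus $B_j=B$ for only $O(\log(1/h))$ levels, after which $B_j$ decreases geometrically. It follows that

$$\sum_{j\ge j_1}\rho_jq_j\lesssim T^2(B+B^2)\log(1/h).$$

The proposition now follows from (9). ∎

### D.4 Proof of Proposition 8

Put $\delta_i=4^{-i}R^{-4}$ and $Z_0=0$. By Lemma 1 and (6), $Z_0$ is within $\delta_0$ of $X^*-X^T(0)$.

For $i\ge1$, let $T_i=T+\lceil6i/\alpha\rceil$. Then

$$\|X^*-X^{T_i}(0)\|\le e^{-3i}R^{-4}\le\delta_i/2.$$

Apply Lemma 2 with order $3$ at the horizons $T_i$ and $T$. Since $s\ge1$, a step $h_i$ gives errors $O((RT_ih_i)^2)$. Both errors are at most $\delta_i/4$ for a suitable step with $h_i^{-1}\asymp2^iR^3T_i$.

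Let $Z_i$ be the difference of the two computed endpoints. It is within $\delta_i$ of $X^*-X^T(0)$. Because $\log(1/h_i)\lesssim T_i$, computing $Z_i$ takes $O(2^iR^3T_i^3)$ queries.

Now $X^*-X^T(0)=\sum_{i\ge0}(Z_{i+1}-Z_i)$. Each summand is a deterministic estimator of itself, with range $2\delta_i$. These ranges sum to $O(1)$, and

$$\sum_{i\ge0}\delta_i\,2^iR^3T_{i+1}^3=R^{-1}\sum_{i\ge0}2^{-i}T_{i+1}^3\lesssim T^3/R.$$

Apply (9). ∎

## E The Gaussian Subroutine

*Proof of Lemma 3.* First suppose that $\sigma=1$ and $\|\Delta\|\le1/10$. Let $\varphi$ be the standard Gaussian density, so that $\mathcal N(v,I)$ has density proportional to $\varphi(y)e^{\langle y,v\rangle}$.

For $N\sim\operatorname{Poisson}(\lambda)$ and independent copies $\Delta_i$, define

$$a_i(y)=\frac{\langle y,\Delta_i\rangle}\lambda,\qquad\Pi(y)=\prod_{i=1}^N(1+a_i(y)).$$

The Poisson generating function gives

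$$\mathbb E\,\Pi(y)=e^{\langle y,v\rangle},\qquad\mathbb E\,\Pi(y)^2=\exp\Big(\mathbb E\big[2\langle y,\Delta\rangle+\lambda^{-1}\langle y,\Delta\rangle^2\big]\Big).\tag{17}$$

**One trial.** Let $p_N$ be the Poisson probabilities. Put $c_N=2$ for $N\le10\lambda$ and $c_N=2^N$ otherwise. For $N>10\lambda$ we have $p_N\le(e/10)^N$. Hence

$$\mathcal Z:=\sum_Np_Nc_N\in[2,3],\qquad\sum_NNp_Nc_N\lesssim\lambda.$$

A trial consists of the following steps.

1. Draw $N$ with probability $p_Nc_N/\mathcal Z$, and draw $\Delta_1,\dots,\Delta_N$.
2. Put $S=\lambda^{-1}\sum_i\Delta_i$ if $N\le10\lambda$, and $S=0$ otherwise. Draw $y\sim\mathcal N(S,I)$.
3. Let $E$ be the event that $|a_i(y)|\le1$ for all $i\le N$. Accept $y$ with probability
$$\mathbf 1_E\,\Pi(y)\,e^{-\langle y,S\rangle+\|S\|^2/2}/c_N.$$

The last expression lies in $[0,1]$. Indeed, on $E$ we have $0\le\Pi(y)\le2^N$. If in addition $N\le10\lambda$, then $\Pi(y)\le e^{\langle y,S\rangle}$ and $\|S\|\le1$.

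The subprobability density of an accepted point is

$$\varphi(y)\,\mathbb E[\mathbf 1_E\Pi(y)]/\mathcal Z,\tag{18}$$

where the expectation uses the original Poisson law. We repeat trials until one is accepted.

**The case $\lambda<\sqrt d$.** Take $y\sim\varphi$ independent of $N$ and the $\Delta_i$. Given $\Delta$, the variable $\langle y,\Delta\rangle$ is a centered Gaussian of variance at most $1/100$. Jensen's inequality in (17) and a union bound give

$$\int\varphi(y)\,\mathbb E\Pi(y)^2\,dy\le\mathbb E\,e^{2\langle y,\Delta\rangle+\langle y,\Delta\rangle^2}\le2,\qquad\mathbb P(E^c)\le2\lambda e^{-50\lambda^2}.$$

By the Cauchy–Schwarz inequality,

$$\int\varphi(y)\,\big|\mathbb E[\mathbf 1_E\Pi(y)]-e^{\langle y,v\rangle}\big|\,dy\le2\sqrt\lambda\,e^{-25\lambda^2}\le\tfrac12e^{-\lambda^2}.$$

Since $\int\varphi(y)e^{\langle y,v\rangle}dy\ge1$, a trial succeeds with probability at least $1/6$. The accepted point is within $e^{-\lambda^2}$ of $\mathcal N(v,I)$ in total variation. Its density is at most $2\varphi\,\mathbb E|\Pi|$, so another application of Cauchy–Schwarz bounds its expected norm by $O(\sqrt d)$.

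**The case $\lambda=\sqrt d$.** Each trial now chooses between two branches with equal probability.

The first branch is the trial above with $E$ replaced by $\{\|y\|\le10\sqrt d\}$. This event implies $|a_i(y)|\le1$ for all $i$. By (17) and (18), the accepted subprobability density is exactly $\varphi(y)e^{\langle y,v\rangle}/\mathcal Z$ on this ball, and zero outside.

The second branch draws $y\sim\mathcal N(0,2I)$ and rejects unless $\|y\|>10\sqrt d$. It then continues with probability

$$2^{d/2}e^{-\|y\|^2/4+\|y\|/10}/\mathcal Z\le1,$$

and rejects otherwise. If it continues, it draws a Poisson number, of mean $\|y\|/5$, of copies $\Delta_i$. It accepts with probability

$$\prod_i\Big(\frac12+\frac{5\langle y,\Delta_i\rangle}{\|y\|}\Big).$$

Each factor lies in $[0,1]$, and the mean of the product is $e^{\langle y,v\rangle-\|y\|/10}$. The accepted subprobability density is therefore $\varphi(y)e^{\langle y,v\rangle}/\mathcal Z$ outside the ball, and zero inside.

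Together, the two branches produce exactly $\mathcal N(v,I)$. A trial succeeds with probability at least $1/6$ and uses $O(\sqrt d)$ copies in expectation. In both cases, then, one output uses $O(\lambda)$ expected copies.

**General $\rho$ and $\sigma$.** Put $r=\lceil100\rho^2/\sigma^2\rceil$ and $\vartheta=10\rho/(\sigma\sqrt r)\le1$. Define $\Delta'$ to be $\Delta/(10\rho)$ with probability $\vartheta$ and $0$ otherwise, generating $\Delta$ only in the first case. Then

$$\|\Delta'\|\le1/10,\qquad\mathbb E\Delta'=v/(\sigma\sqrt r).$$

Run the procedure above $r$ times independently on $\Delta'$, obtaining $y_1,\dots,y_r$. Return $Y=\sigma r^{-1/2}\sum_iy_i$.

If each $y_i$ is exact, then $Y\sim\mathcal N(v,\sigma^2I)$. In general the total variation error is at most $re^{-\lambda^2}$, and

$$\mathbb E\|Y\|\lesssim\sigma\sqrt{rd}\lesssim\sqrt d\,(1+\rho).$$

The expected number of copies of $\Delta$ is

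$$O(\lambda r\vartheta)=O\big(\lambda(\rho/\sigma+\rho^2/\sigma^2)\big).$$

Each copy is requested before its own randomness is drawn. By Wald's identity, the expected number of queries is at most $q$ times this quantity. Since $\sigma\le1$, the lemma follows. ∎
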